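\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hA}{\bm{A}}
\newcommand{\hB}{\bm{B}}
\newcommand{\one}{\bm{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Stationarity and Fourth Moments of GARMA-GARCH Models:\\
A Short Proof and a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GARMA-GARCH models describe a non-Gaussian time series through ARMA and GARCH
recursions for the conditional mean and variance of the transformed observations.
Zheng, Xiao and Chen (2021) stated that the log-Gamma and logit-Beta models have a
strictly stationary solution with a finite fourth moment, under a matrix condition
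that contains the constant $5$. In this paper we treat both models by one short
argument, made of a scalar induction and an averaging step. It gives strict
stationarity under the stated condition, and in fact under a weaker one. It gives
the finite fourth moment when $5$ is replaced by $8$. This change cannot be avoided:
an explicit example shows that the fourth moment assertion is false, for both
models, with any constant below $8$.
\end{abstract}

\noindent{\bf Keywords:} GARMA-GARCH model; Strict stationarity; Fourth moment;
Conditional kurtosis; Feller chain

\section{Introduction}

The GARCH models of \citet{Engle1982} and \citet{Bollerslev1986} are usually driven
by i.i.d.\ innovations. The volatility then solves a linear recursion with random
coefficients, and the existence of its moments is well understood; see
\citet{HT1999}, \citet{GS2002} and \citet{Zadrozny2005} for the fourth moment.

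For positive or proportional data it is often more natural to specify the
conditional distribution of the observation itself. Examples are the generalized
ARMA (GARMA) model of \citet{BRS2003} and the version with martingale difference
errors of \citet{ZXC2015}. The GARMA-GARCH model of \citet{ZXC2021}, referred to
below as ZXC, adds a GARCH equation for the conditional variance. Its standardized
errors are not i.i.d., so the classical theory does not apply directly.

The main theoretical results of ZXC are their Theorems 1 and 2. They assert that the
log-Gamma and the logit-Beta model have a strictly stationary solution with a finite
fourth moment, provided that a certain matrix recursion contracts. The argument
treats the two models separately. It iterates a drift inequality over several steps
and then appeals to the theory of irreducible aperiodic chains and petite sets in
\citet{MT2009}. We are not aware of any other proof.

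In this paper we give a simpler proof, common to both models. We start the process
so that its variance is constant, bound its fourth moment by a one-line induction,
and average its laws over time. No drift function, skeleton chain, irreducibility or
petite set is needed.

One point has to be made at the outset. \emph{As printed, the fourth moment assertion
of the two theorems is false}, so no proof of it exists.\footnote{All statements
about ZXC refer to the arXiv version of May 2021. We have not compared them with the
journal version.} The matrix recursion contains the constant $5$, and the correct
constant is $8$. We prove the stationarity assertion under the printed hypotheses,
and the complete assertion with $8$ in place of $5$, for all model orders. We also
show that no smaller constant works for either model.

Both ingredients of the proof have earlier sources. The averaging step is due to
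\citet{KB1937}; see Chapter 12 of \citet{MT2009}. Feller arguments that avoid
irreducibility have been applied to GARMA and other observation-driven models by
\citet{WMH2011}, \citet{DDM2013} and \citet{DRS2015}, and \citet{BM2026} deduce
existence from continuity and boundedness for binary series. The orthogonal expansion
of the volatility, and the resulting condition on a sum of squared coefficients, are
known for i.i.d.\ innovations \citep{GS2002}. What we add is that the expansion needs
only an upper bound on the conditional kurtosis, and that it reduces the matrix
condition of ZXC to a scalar one. The corrected constant and the counterexample also
appear to be new.

The paper proceeds as follows. Section 2 recalls the models and states the existence
theorems. Section 3 gives the counterexample and discusses GARCH(1,1) errors.
Section 4 concludes, and all proofs are collected in the Appendix.

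\section{The Model}

\subsection{GARMA-GARCH model}

Let $h$ be the link function and put $x_t=h(y_t)$. For $m\in\R$ and $v>0$, let
$Q_{m,v}$ be the law of $h(Y)$ when the parameters of $Y$ are chosen so that $h(Y)$
has mean $m$ and variance $v$. The model is
\begin{align}
  x_t\mid\F_{t-1}&\sim Q_{\mu_t,\sigma_t^2},\qquad \varepsilon_t=x_t-\mu_t,
  \label{eq:dist}\\
  \mu_t&=\phi_0+\sum_{j=1}^p\phi_jx_{t-j}+\sum_{j=1}^q\delta_j\varepsilon_{t-j},
  \label{eq:mean}\\
  \sigma_t^2&=\omega+\sum_{i=1}^r
  \bigl(\alpha_i\varepsilon_{t-i}^2+\beta_i\sigma_{t-i}^2\bigr),
  \label{eq:var}
\end{align}
where $\omega>0$ and $\alpha_i,\beta_i\ge0$. Unequal GARCH orders are covered by
adding zero coefficients. A \emph{solution} is a process
$\{(x_t,\varepsilon_t,\sigma_t^2)\}_{t\in\mathbb Z}$, adapted to some filtration
$\{\F_t\}$, that satisfies \eqref{eq:dist}--\eqref{eq:var}. The observations are
recovered as $y_t=h^{-1}(x_t)$.

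Write $L$ for the lag operator, and set
\[
  \phi(z)=1-\sum_{j=1}^p\phi_jz^j,\quad
  \delta(z)=1+\sum_{j=1}^q\delta_jz^j,\quad
  \alpha(z)=\sum_{i=1}^r\alpha_iz^i,\quad
  \Lambda(z)=1-\sum_{i=1}^r(\alpha_i+\beta_i)z^i .
\]
Let $\lambda=\sum_i(\alpha_i+\beta_i)$. When $\lambda<1$, the polynomial $\Lambda$
has no zero in $|z|\le1$, and we define
\[
  \sigma^2=\frac{\omega}{1-\lambda},\qquad
  \frac{\alpha(z)}{\Lambda(z)}=\sum_{j\ge1}\pi_jz^j,\qquad
  S=\sum_{j\ge1}\pi_j^2 .
\]
In terms of $\zeta_t=\varepsilon_t^2-\sigma_t^2$, equation \eqref{eq:var} then reads
\begin{equation}\label{eq:centered}
  \Lambda(L)(\sigma_t^2-\sigma^2)=\alpha(L)\zeta_t .
\end{equation}

\subsection{Two specific models}

Let $\psi$ be the digamma function and $\psi_k$ its $k$-th derivative. Let $G_c$
denote a Gamma variable with shape $c$ and rate one.

\medskip\noindent
{\bf (1) Log-Gamma-GARMA-GARCH model: } Here $y_t$ is conditionally Gamma and
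$h(y)=\log y$. Thus $Q_{m,v}$ is the law of $m+\log G_c-\psi(c)$, where
$\psi_1(c)=v$.

\medskip\noindent
{\bf (2) Logit-Beta-GARMA-GARCH model: } Here $y_t$ is conditionally
$\mathrm{Beta}(a,b)$ and $h(y)=\log\{y/(1-y)\}$. Thus $Q_{m,v}$ is the law of
$\log G_a-\log G_b$, where $G_a$ and $G_b$ are independent and
\begin{equation}\label{eq:ab}
  \psi(a)-\psi(b)=m,\qquad \psi_1(a)+\psi_1(b)=v .
\end{equation}

\subsection{Stationarity and fourth moments}

The existence proof uses only two properties of the conditional distribution.
\begin{itemize}
\item[(A1)] The map $(m,v)\mapsto Q_{m,v}$ is weakly continuous on
  $\R\times(0,\infty)$.
\item[(A2)] There is a constant $K$ such that $\Var[(X-m)^2]\le Kv^2$ whenever
  $X\sim Q_{m,v}$.
\end{itemize}
Condition (A2) says that the kurtosis is at most $K+1$.

\begin{theorem}\label{thm:general}
Assume (A1), $\lambda<1$, and $\phi(z)\ne0$ for $|z|\le1$. Then
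\eqref{eq:dist}--\eqref{eq:var} has a strictly stationary solution with
$E[h(y_t)^2]<\infty$. If in addition (A2) holds and $KS<1$, it has a strictly
stationary solution with $E[h(y_t)^4]<\infty$.
\end{theorem}

We now turn to the hypotheses of ZXC. Let $\Phi$ and $\hA$ be the companion matrices
with first rows $(\phi_1,\ldots,\phi_p)$ and
$(\alpha_1+\beta_1,\ldots,\alpha_r+\beta_r)$, and ones on the subdiagonal. Put
$\bm\alpha=(\alpha_1,\ldots,\alpha_r)'$, $e_1=(1,0,\ldots,0)'$ and
$\hA_1=e_1\bm\alpha'$. For $K>0$ define
\begin{equation}\label{eq:B}
  \hB_0(K)=I,\qquad
  \hB_k(K)=\hA'\hB_{k-1}(K)\hA+K\hA_1'\hB_{k-1}(K)\hA_1,\quad k\ge1 .
\end{equation}
Both theorems of ZXC assume that the operator norm $\|\hB_n(5)\|$ is less than one
for some $n$. For the log-Gamma model they also assume $\phi(z)\neq0$ for $|z|\le1$.
For the logit-Beta model they also assume $\|\Phi^n\|<1$, which implies the same
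property of $\phi$.

\begin{theorem}\label{thm:main}
Consider the log-Gamma or the logit-Beta model, with $\phi(z)\ne0$ for $|z|\le1$.
\begin{itemize}
\item[(i)] If $\|\hB_n(5)\|<1$ for some $n$, or merely if $\lambda<1$, there is a
  strictly stationary solution with $E[h(y_t)^2]<\infty$.
\item[(ii)] If $\|\hB_n(8)\|<1$ for some $n$, or if $\lambda<1$ and $8S<1$, there is
  a strictly stationary solution with $E[h(y_t)^4]<\infty$.
\end{itemize}
\end{theorem}

\begin{rem}[\it Origin of the constant]
For the log-Gamma model, ZXC use the formula
$\Var(\zeta_t\mid\F_{t-1})=\psi_3(c_t)-\psi_1(c_t)^2$, where $c_t$ is the shape
parameter. However, $\psi_3(c)$ is the fourth cumulant of $\log G_c$, not its fourth
central moment, and the correct expression is $\psi_3(c_t)+2\psi_1(c_t)^2$. Since
$\psi_3(c)/\psi_1(c)^2\to6$ as $c\to0$, the first formula leads to $6-1=5$ and the
second to $6+2=8$. The same substitution occurs in their logit-Beta proof.
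\end{rem}

\begin{rem}[\it Ergodicity]
The argument of ZXC passes through geometric ergodicity, which is not part of the
statement of either theorem. Our proof bypasses that property, and we make no claim
about uniqueness or rates of convergence.
\end{rem}

\section{Examples}

\subsection{The constant 8 cannot be lowered}

Consider the following model, with an invertible MA(1) mean and ARCH(1) errors:
\begin{equation}\label{eq:example}
  \mu_t=\sqrt{2/3}\;\varepsilon_{t-1},\qquad
  \sigma_t^2=30+\tfrac13\varepsilon_{t-1}^2 .
\end{equation}
In the convention of ZXC, $p=2$, $\phi_1=\phi_2=0$ and $r=1$. Hence $\phi(z)=1$,
$\Phi^2=0$ and $\hB_2(K)=\{(1+K)/9\}^2$. In particular $\hB_2(5)=4/9$, so all
hypotheses of their two theorems hold. They continue to hold when $5$ is replaced by
any $K\in(0,8)$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(i)] Under \eqref{eq:example}, neither the log-Gamma nor the logit-Beta model
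  has a solution with $\sup_tE[h(y_t)^4]<\infty$. In particular, neither has a
  strictly stationary solution with a finite fourth moment.
\item[(ii)] Consider the log-Gamma model of any order, with $\lambda<1$ and
  $\sigma^2>3$. If it has a strictly stationary solution with
  $E[h(y_t)^4]<\infty$, then $8S<1$.
\end{itemize}
\end{theorem}

By part (ii), every sufficient condition for the log-Gamma model that does not
involve $\omega$ must imply $8S<1$. In this sense Theorem~\ref{thm:main}(ii) is the
strongest valid form of the original statement. Theorem~\ref{thm:sharp} is not used
in the existence proof.

\subsection{GARCH(1,1) errors}

Here $\pi_j=\alpha_1\lambda^{j-1}$, so the fourth moment condition becomes
\[
  (\alpha_1+\beta_1)^2+8\alpha_1^2<1 .
\]
The left side is about $0.95$ in the log-Gamma simulation of ZXC, and about $0.93$
for their maximum likelihood fit to realized volatility. The correction therefore
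does not affect these two cases. Their logit-Beta simulation has
$\alpha_1=\beta_1=0.45$. Then $5S>1$, so by Lemma~\ref{lem:matrix} below even the
printed condition fails. Theorem~\ref{thm:main}(i) still provides a strictly
stationary solution with finite variance.

\section{Concluding remarks}

Stationary solutions of GARMA-GARCH models exist under the usual ARMA and GARCH
restrictions, as soon as the conditional law depends continuously on its mean and
variance. The fourth moment is controlled by one more number, the largest conditional
kurtosis. This number is $9$ for the log-Gamma and logit-Beta families, which
accounts for the constant $8$. Two questions are left aside here: the exact fourth
moment region of the log-Gamma model for small $\omega$, and that of the logit-Beta
model for a given mean equation.

\appendix
\section{Appendix}

We begin with two lemmas. The first checks the assumptions for the two families, and
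the second translates the matrix condition. Neither is needed for
Theorem~\ref{thm:general}.

\begin{lemma}\label{lem:family}
The log-Gamma and logit-Beta families satisfy (A1), and (A2) with $K=8$.
\end{lemma}

\begin{proof}
The law of $G_c$ is weakly continuous in $c$, so (A1) follows once the shape
parameters are continuous in $(m,v)$. The functions $\psi:(0,\infty)\to\R$ and
$\psi_1:(0,\infty)\to(0,\infty)$ are continuous bijections, increasing and decreasing
respectively. This settles $c=\psi_1^{-1}(v)$. With $H=\psi_1\circ\psi^{-1}$ and
$\xi=\psi(b)$, the system \eqref{eq:ab} becomes $H(\xi+m)+H(\xi)=v$. The left side is
jointly continuous and decreases strictly from $\infty$ to $0$ in $\xi$. Hence the
root $\xi$ exists, is unique and is continuous in $(m,v)$. So are $b=\psi^{-1}(\xi)$
and $a=\psi^{-1}(\xi+m)$.

Since $EG_c^{\theta}=\Gamma(c+\theta)/\Gamma(c)$, the second and fourth cumulants of
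$\log G_c$ are
\[
  \psi_1(c)=\sum_{n\ge0}(c+n)^{-2},\qquad \psi_3(c)=6\sum_{n\ge0}(c+n)^{-4}.
\]
Let $(u_i)$ list the numbers $(c+n)^{-2}$ in the Gamma case, and the numbers
$(a+n)^{-2}$ and $(b+n)^{-2}$ in the Beta case. Even cumulants add over differences
of independent variables. So for $X\sim Q_{m,v}$, in both cases,
\begin{equation}\label{eq:kurt}
  v=\sum_iu_i,\qquad E(X-m)^4=3v^2+6\sum_iu_i^2\le9v^2 .
\end{equation}
Subtracting $v^2$ gives (A2) with $K=8$.
\end{proof}

\begin{lemma}\label{lem:matrix}
If $\|\hB_n(K)\|<1$ for some $n$, then $\lambda<1$ and $KS<1$.
\end{lemma}

\begin{proof}
Write $\hB_k=\hB_k(K)$. These matrices are positive semidefinite and have nonnegative
entries. The recursion \eqref{eq:B} is linear and preserves the semidefinite order,
so $\hB_n\preceq\|\hB_n\|I$ gives $\hB_{k+n}\preceq\|\hB_n\|\hB_k$. Therefore
$\hB=\sum_{k\ge0}\hB_k$ converges, and
\begin{equation}\label{eq:lyap}
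  \hB=I+\hA'\hB\hA+K\tau\,\bm\alpha\bm\alpha',\qquad \tau=e_1'\hB e_1\ge1 .
\end{equation}
Let $\one$ be the vector of ones. If $\lambda\ge1$, then $\hA\one\ge\one$ entrywise,
and \eqref{eq:lyap} gives $\one'\hB\one\ge r+\one'\hB\one$, which is impossible. Thus
$\lambda<1$.

Write $1/\Lambda(z)=\sum_jg_jz^j$, with $g_j=0$ for $j<0$. The companion form of
$\hA$ gives $w_j:=\hA^{j-1}e_1=(g_{j-1},\ldots,g_{j-r})'$, so that
$\bm\alpha'w_j=\pi_j$. By \eqref{eq:lyap},
\[
  w_j'\hB w_j-w_{j+1}'\hB w_{j+1}=\|w_j\|^2+K\tau\pi_j^2 .
\]
Summing over $j\ge1$ yields $\tau\ge1+K\tau S$, and hence $KS<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k=2$ for the first assertion and $k=4$ for the second.

\smallskip\noindent{\it Step 1: moments.}
Set $x_t=0$, $\varepsilon_t=\sigma$ and $\sigma_t^2=\sigma^2$ for $t\le0$, and
generate the process by \eqref{eq:dist}--\eqref{eq:var} for $t\ge1$. Since
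$\omega+\lambda\sigma^2=\sigma^2$, induction gives
$E\varepsilon_t^2=E\sigma_t^2=\sigma^2$ for all $t$.

Suppose $k=4$, and put $M=\sigma^4/(1-KS)$. Both $\sigma_t^2-\sigma^2$ and $\zeta_t$
vanish for $t\le0$, so \eqref{eq:centered} gives
\[
  \sigma_t^2=\sigma^2+\sum_{j=1}^{t-1}\pi_j\zeta_{t-j},\qquad t\ge1 .
\]
Assume that $E\sigma_s^4\le M$ for all $s<t$, as is true when $t=1$. By (A2),
$\zeta_1,\ldots,\zeta_{t-1}$ are martingale differences with $E\zeta_s^2\le KM$. They
are therefore orthogonal, and
\begin{equation}\label{eq:induction}
  E\sigma_t^4=\sigma^4+\sum_{j=1}^{t-1}\pi_j^2E\zeta_{t-j}^2\le\sigma^4+KSM=M .
\end{equation}
Hence $E\sigma_t^4\le M$ and $E\varepsilon_t^4\le(K+1)M$ for all $t$.

For either value of $k$ we now have $\sup_tE|\varepsilon_t|^k<\infty$. The
coefficients of $1/\phi(z)=\sum_j\chi_jz^j$ are absolutely summable, and
$x_t=\sum_{j=0}^{t-1}\chi_j\{\phi_0+\delta(L)\varepsilon_{t-j}\}$ for $t\geq1$.
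Minkowski's inequality gives $C:=\sup_tE|x_t|^k<\infty$.

\smallskip\noindent{\it Step 2: averaging.}
Let $d=\max(p,q,r)$ and
$W_t=(x_{t-i},\varepsilon_{t-i},\sigma_{t-i}^2)_{0\le i<d}$. This is a Markov chain
on the closed set $(\R^2\times[\omega,\infty))^d$; call its kernel $P$. The pair
$(\mu_{t+1},\sigma_{t+1}^2)$ is a continuous function of $W_t$, and $W_{t+1}$ is a
continuous function of $(W_t,x_{t+1})$. By (A1) and the continuous mapping theorem,
$Pf$ is bounded and continuous whenever $f$ is.

Let $\nu_n$ be the average of the laws of $W_1,\ldots,W_n$. Step 1 shows that
$\sup_tE\|W_t\|<\infty$, so $\{\nu_n\}$ is tight and a subsequence converges weakly
to a probability measure $\nu$. For bounded continuous $f$,
\[
  |\nu_n(Pf)-\nu_n(f)|=\frac{|Ef(W_{n+1})-Ef(W_1)|}{n}\le\frac{2\sup|f|}{n},
\]
and thus $\nu P=\nu$. The two-sided stationary chain with kernel $P$ and marginal
$\nu$, with its natural filtration, satisfies \eqref{eq:dist}--\eqref{eq:var} by the
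definition of $P$. For this chain, weak convergence gives
$E\min(|x_t|^k,N)\le C$ for every $N$. Letting $N\to\infty$ shows that
$E|x_t|^k\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:matrix}, the hypothesis of (i) gives $\lambda<1$, and that of (ii)
gives $\lambda<1$ and $8S<1$. By Lemma~\ref{lem:family}, Theorem~\ref{thm:general}
applies with $K=8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For any solution with $Ex_t^4<\infty$ we have $\mu_t=E(x_t\mid\F_{t-1})$, so Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
  E\sigma_t^4\le E\varepsilon_t^4\le16\,Ex_t^4 .
\end{equation}
We also need lower bounds to match \eqref{eq:kurt}. Note that
$\sum_{n\ge1}(c+n)^{-2}<2$ for all $c>0$. In the Gamma case $c^{-2}=v-R$ with
$0<R<2$, so $c^{-4}\ge v^2-4v$ and
\begin{equation}\label{eq:lowG}
  E(X-m)^4\ge3v^2+6c^{-4}\ge9v^2-24v .
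\end{equation}
In the Beta case $a^{-2}+b^{-2}=v-R$ with $0<R<4$, so
$(a^{-2}+b^{-2})^2\ge v^2-8v$ and
\begin{equation}\label{eq:lowB}
  E(X-m)^4\ge3v^2+6(a^{-4}+b^{-4})\ge9v^2-48v-12(ab)^{-2}.
\end{equation}

\smallskip\noindent
(i) We claim that under \eqref{eq:example} both models satisfy
\begin{equation}\label{eq:low}
  E(\varepsilon_t^4\mid\F_{t-1})\ge9\sigma_t^4-60\sigma_t^2-10800 .
\end{equation}
For the log-Gamma model this follows from \eqref{eq:lowG}. For the logit-Beta model,
let $a,b$ solve \eqref{eq:ab} with $(m,v)=(\mu_t,\sigma_t^2)$. By symmetry we may
assume $a\le b$. If $b\ge1$, then $(ab)^{-2}\le a^{-2}\le\sigma_t^2$. If $b<1$, then
\[
  |\mu_t|=\psi(b)-\psi(a)\le\psi(a+1)-\psi(a)=1/a<\sigma_t .
\]
By \eqref{eq:example} this forces $\varepsilon_{t-1}^2<90$, so $\sigma_t^2<60$ and
$(ab)^{-2}\le(\sigma_t^2/2)^2<900$. In either case \eqref{eq:lowB} gives
\eqref{eq:low}.

Now suppose that $\sup_tEx_t^4<\infty$. By \eqref{eq:jensen}, $E\sigma_t^4$ is
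bounded in $t$. On the other hand, \eqref{eq:low} and $\sigma_t^2\ge30$ give
\[
  E\sigma_{t+1}^4=900+20E\sigma_t^2+\tfrac19E\varepsilon_t^4
  \ge E\sigma_t^4+\tfrac{40}{3}E\sigma_t^2-300\ge E\sigma_t^4+100
\]
for every $t$, a contradiction.

\smallskip\noindent
(ii) By \eqref{eq:jensen}, $\{\sigma_t^2\}$ and $\{\zeta_t\}$ are stationary and
square integrable. Applying the absolutely summable filter $1/\Lambda(L)$ to
\eqref{eq:centered} gives $\sigma_t^2=\sigma^2+\sum_{j\ge1}\pi_j\zeta_{t-j}$ in mean
square. Hence $E\sigma_t^2=\sigma^2$ and $M:=E\sigma_t^4\ge\sigma^4$. Orthogonality
and \eqref{eq:lowG} yield
\[
  M=\sigma^4+S\,E\zeta_t^2\ge\sigma^4+8SM-24S\sigma^2 .
\]
If $8S\ge1$, it follows that $24S\sigma^2\ge\sigma^4+(8S-1)M\ge8S\sigma^4$. This means
$\sigma^2\le3$, contrary to the assumption.
\end{proof}

\end{document}
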